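\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbb I}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf H}
\newcommand{\ent}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\ham}{\mathrm{d_H}}
\newcommand{\dtc}{\mathrm{DTC}}
\newcommand{\qd}{q_{\mathrm{data}}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\List}{\mathsf{List}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Provably self-correcting sampling with\\ uniform discrete diffusion models}
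\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform discrete diffusion can overwrite its own tokens, and it is widely expected to repair the mistakes caused by parallel updates. We show that this expectation is false in general, and that it becomes true for every target once the denoiser is conditioned on its previous prediction.

On the negative side, there is a distribution on $[S]^d$, with $S=\mathrm{poly}(d)$, on which the leave-one-out sampler ends at Hamming distance at least $d/2$ from the support. This happens with the exact denoiser, on every geometric grid with up to order $d/\log d$ steps.

On the positive side, we keep the forward process and the update rule, and show the denoiser a random shortlist of the tokens that it last found plausible, as very weak evidence. For \emph{every} distribution $\qd$ on $[S]^d$, an expected number
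\[
N=O\!\left(\frac1\varepsilon\log^6\frac{S}{\varepsilon\delta}\right)
\]
of exact denoiser evaluations then gives an output within expected Hamming distance $\delta d$ of a string $\wt X$ with $\KL(\law(\wt X)\,\|\,\qd)\le\varepsilon d$. This number depends neither on $d$ nor on the dual total correlation. Polylogarithmically many evaluations therefore produce an exactly valid string of any language, with nearly maximal entropy per token. Denoiser errors, measured on the sampler's own inputs, enter additively, and their effect on validity decays geometrically over time. Finally, every sampler that uses only a masked denoiser needs $\Omega(d/\log d)$ evaluations for the same guarantee.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Discrete diffusion models \cite{austin,campbell} update many tokens after each evaluation of a network. Tokens updated together are drawn independently, so they can contradict one another. Masking diffusion has to keep such mistakes. Uniform diffusion can change any token at any time, and this is the usual argument in its favor when the number of steps is small.

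Dmitriev, Huang and Wei \cite{dhw} analyze the leave-one-out sampler for the uniform process. With the exact denoiser and a grid of relative step size $\kappa$, their Theorem~1 gives
\begin{equation}\label{eq:forward}
\KL(q_{\mathrm{stop}}\,\|\,p_{\mathrm{output}})\lesssim e^{-T}d\log S+\kappa\,\dtc(X_0).
\end{equation}
Here $T$ is the time horizon, $q_{\mathrm{stop}}$ is the noised target at the stopping time, and $\dtc(X_0)\le d\log S$ is the dual total correlation. In their experiments, uniform diffusion also beats masking on very coarse grids. They attribute this to the correction of early mistakes, and leave a theoretical justification open.

\subsection{Sample quality in the few-step regime}

A bound such as \eqref{eq:forward} cannot settle this question. The dual total correlation is of order $d$ already for an ordinary Markov chain. With $N\ll d$ steps, \eqref{eq:forward} then says that the sampler gives real data a reasonable likelihood per token. It still allows almost every generated string to be far from all real data. Moreover, its proof follows the true reverse process, which makes no mistakes. Self-correction concerns the states that the sampler visits after it has made one. We ask:
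\begin{center}
\emph{Can uniform diffusion recover from the mistakes of parallel updates on every target distribution,\\ in far fewer steps than the dual total correlation?}
\end{center}
We measure success on the generated samples themselves.

\begin{definition}\label{def:faithful}
A random string $\wh X\in[S]^d$ is \emph{$(\varepsilon,\delta)$-faithful} to $\qd$ if it can be coupled with a random string $\wt X$ such that
\[
\KL\big(\law(\wt X)\,\|\,\qd\big)\le\varepsilon d
\qquad\text{and}\qquad
\E\,\ham(\wh X,\wt X)\le\delta d .
\]
\end{definition}

The divergence is in the direction opposite to \eqref{eq:forward}. The first condition is equivalent to $\E[-\log\qd(\wt X)]\le\ent(\wt X)+\varepsilon d$. It thus compares generative perplexity with entropy, the trade-off by which few-step samplers are commonly judged. It also forces $\wt X$ into the support of $\qd$. If $\delta=\gamma/d$, the second condition gives $\wh X=\wt X$ with probability at least $1-\gamma$, so that no mistake is left.

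\subsection{A potential-function perspective on self-correction}

The obstacle to self-correction is a tie. Suppose that many distant strings explain the current state equally well. A parallel step borrows a few tokens from each of them and moves away from all of them. A new group of strings can then be tied, and this can go on indefinitely.

We break the cycle by giving the denoiser a slight preference for strings that agree with its previous prediction. Consider the log-likelihood ratio between the true process and the sampler, with this preference included. Between evaluations it falls, at a rate controlled by the distance between the prediction in use and the current posterior marginals. An evaluation moves the preference toward those marginals, and the ratio rises by a multiple of the \emph{same} distance. If evaluations occur at Poisson times, a rate independent of $d$ makes the gain cover the loss. The argument does not need the posterior to change slowly.

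\subsection{Our main contributions}

\begin{itemize}
\item \textbf{Self-correction on every distribution.} Theorem~\ref{thm:main} shows that the leave-one-out sampler with shortlists is $(\varepsilon,\delta)$-faithful after $O(\varepsilon^{-1}\log^6(S/\varepsilon\delta))$ evaluations in expectation. Nothing is assumed about $\qd$. The bound on the number of wrong tokens contracts geometrically, whether they come from parallel updates or from earlier denoiser errors.

\item \textbf{Revisable tokens are not enough.} Theorem~\ref{thm:plain} gives a target on which the sampler of \cite{dhw} gets at least half of the tokens wrong on geometric grids with up to order $d/\log d$ steps. On the same target, our sampler returns a valid string after $\mathrm{polylog}(d)$ evaluations.

\item \textbf{A separation from masking.} By Theorem~\ref{thm:mask}, every algorithm that queries an exact masked denoiser needs $\Omega(d/\log d)$ queries to be $(1/4,1/100)$-faithful to all binary targets. Our sampler needs $O(1)$ evaluations.
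\end{itemize}

The positive result has two costs. The denoiser takes an additional input, and its accuracy is measured on the inputs that the sampler generates. Also, faithfulness does not imply closeness in total variation.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. For a string $x$, $x^i$ is its $i$-th token and $x^{-i}$ collects the others. The symbols $\ham$, $\ent$, $\KL$ and $\TV$ denote Hamming distance, entropy, KL divergence and total variation, with natural logarithms. For distributions on $[S]$, let $\nu(f)=\sum_a\nu(a)f(a)$ and $\Hel^2(\nu,g)=\sum_a(\sqrt{\nu(a)}-\sqrt{g(a)})^2$. Recall that $\Hel$ is a metric, that $\Hel^2\le2\,\TV$, and that $\Hel^2\le\KL$.

\subsection{Other related works}

\paragraph{Sampling guarantees and query complexity.}
Forward KL bounds in terms of the dual total correlation are known for masking \cite{ccl,dhw0}, uniform \cite{dhw,cw} and Gaussian diffusion \cite{cw}. Chen and Wang \cite{cw} also show that random codes require $\wt\Theta(\sqrt d)$ queries to approximate uniform or Gaussian scores, and $\wt\Omega(d)$ queries to approximate masked scores. Their separation comes from the width of critical windows, rather than from the revision of tokens. For Gaussian diffusion with approximate scores, $\wt\Theta(\sqrt d)$ is the worst-case complexity in total variation \cite{xp,settle}. Feng et al.\ \cite{feng} show that masking can reach good perplexity in a number of steps independent of $d$, yet need linearly many steps for an error-free sequence. We know of no earlier discrete diffusion sampler that controls validity and reverse KL divergence for arbitrary targets in polylogarithmically many steps.

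\paragraph{Self-correction and self-conditioning.}
Feeding a denoiser its previous prediction was introduced in \cite{analog}. Informative mask states \cite{multimask}, training on the model's own mistakes \cite{proseco}, and leave-one-out correctors \cite{loot} improve generation empirically. Our shortlists are a form of self-conditioning, but here the extra input has a prescribed meaning as weak evidence. Jiang, Haghtalab and Chen \cite{jhc} prove that revision adds expressive power when the network can be designed freely. Our denoiser is fixed by Bayes' rule.

\paragraph{Techniques.}
The leave-one-out update is from \cite{gourevitch,noguerales,dhw}. The gain at an evaluation is the monotonicity of the EM algorithm \cite{nh}. Using the last prediction as a forecast is in the spirit of optimistic online learning \cite{rs}. Breaking ties at random to find \emph{one} solution in few parallel rounds is classical \cite{kuw,mvv}, though those methods do not control the law of the solution.

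\section{Problem setup}

\subsection{The uniform process and the leave-one-out update}

Let $S\ge2$ and $X_0\sim\qd$. The uniform process noises each token independently with the kernel
\[
P_t(a,b)=e^{-t}\,\one\{a=b\}+\eta_t/S,\qquad \eta_t:=1-e^{-t}.
\]
We write $q_t$ for the law of $X_t$. Given a prior $c$ on $[S]$ and a noisy token $b$, let $\post_t(c,b)$ be the distribution proportional to $a\mapsto c(a)P_t(a,b)$.

\paragraph{The update.}
Let $0\le u<\ell$, and let $c^1,\dots,c^d$ be distributions on $[S]$. The \emph{leave-one-out update} from time $\ell$ to time $u$ treats the coordinates of a string $x$ independently. It draws $a\sim\post_\ell(c^i,x^i)$, and replaces $x^i$ by $b$ with probability
\begin{equation}\label{eq:bridge}
\Pr(X_u^i=b\mid X_0^i=a,\ X_\ell^i=x^i)=\frac{P_u(a,b)\,P_{\ell-u}(b,x^i)}{P_\ell(a,x^i)} .
\end{equation}
With the exact denoiser, the sampler of \cite{dhw} applies this update with $c^i=\Pr(X_0^i=\cdot\mid X_\ell^{-i}=x^{-i})$.

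\paragraph{The reverse clock.}
We index the reverse process by the logarithm $s$ of the signal-to-noise ratio:
\[
t(s)=\log(1+e^{-s}),\qquad \eta_{t(s)}=\frac1{1+e^s}=-t'(s).
\]
By time reversal, given $X_0^i=a$, token $i$ jumps from $b$ to $b'\ne b$ at rate
\begin{equation}\label{eq:rates}
R_s(a;b,b')=\frac{\eta_t}{S}\cdot\frac{P_t(a,b')}{P_t(a,b)},\qquad t=t(s).
\end{equation}
All entries of $P_t$ lie in $[\eta_t/S,1]$, so
\begin{equation}\label{eq:ratebounds}
R_s(a;b,b')\ge(\eta_t/S)^2\qquad\text{and}\qquad\sum_{b'\neq b}R_s(a;b,b')\le1 .
\end{equation}
The leave-one-out update runs the reverse process of the prior $c^i$ in coordinate $i$ \cite[Proposition~1]{dhw}. Its jump rate is therefore the average of \eqref{eq:rates} over $a\sim\post_t(c^i,b)$.

\subsection{Denoising with shortlists}

Fix $\theta>0$ and a permutation-invariant distribution $\beta$ with full support on the subsets of $[S]$. Given $X_0$, draw sets $Z^1,\dots,Z^d\subseteq[S]$ independently of each other and of the forward process, with
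\[
\Pr(Z^i=z\mid X_0^i=a)\ \propto\ \beta(z)\,e^{-\theta\,\one\{a\notin z\}} .
\]
By symmetry, the normalizing constant does not depend on $a$. We call $Z^i$ a \emph{shortlist}. Observing it multiplies the weight of every unlisted token by $e^{-\theta}$, and $\theta$ will be small. The \emph{shortlist denoiser} is
\begin{equation}\label{eq:denoiser}
m_t^i(x,z)=\Pr\big(X_0^i=\cdot\ \big|\ X_t^{-i}=x^{-i},\ Z^{-i}=z^{-i}\big),\qquad i\in[d].
\end{equation}
This is the leave-one-out denoiser for the tokenwise observation $(X_t^i,Z^i)$, and at $\theta=0$ it is the usual one. One evaluation returns estimates $\wh m_t^i(x,z)$ for all $i$.

\section{Discrete diffusion sampling with self-conditioning}

The sampler builds its shortlists from its own predictions. For distributions $g=(g^1,\dots,g^d)$ on $[S]$ and a parameter $L$, let $\List(g)$ be the law of
\begin{equation}\label{eq:list}
z^i=\{a\in[S]: g^i(a)\ge e^{-LU_i}\},\qquad U_1,\dots,U_d\ \text{independent and uniform on }[0,1].
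\end{equation}
The probability of being left out is proportional to a clipped logarithmic loss:
\begin{equation}\label{eq:clip}
\Pr(a\notin z^i)=\phi_{g^i}(a)/L,\qquad\text{where }\ \phi_g(a):=\min\{L,\ \log(1/g(a))\}.
\end{equation}

Algorithm~\ref{alg} divides the clock into \emph{epochs} $[k,k+1]$. It starts each epoch by believing the current string. It then performs leave-one-out updates on a Poisson grid of rate $r$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Leave-one-out sampler with shortlists}\label{alg}
\KwIn{parameters $K,L,r$, and a denoiser $\wh m$ for shortlists of strength $\theta$.}
Draw $x$ uniformly from $[S]^d$\;
\For{$k=-K,\dots,K-1$}{
 $s\gets k$; set $c^i$ and $g^i$ to the point mass at $x^i$, for all $i$\;
 \While{$s<k+1$}{
  $s'\gets\min\{s+\Delta,\ k+1\}$, where $\Delta$ is exponential with rate $r$\;
  Apply the leave-one-out update to $x$ from $t(s)$ to $t(s')$, using $c$\;
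  $s\gets s'$\;
  \If{$s<k+1$}{
   Draw $z\sim\List(g)$\;
   $c^i\gets\wh m^i_{t(s)}(x,z)$ and $g^i\gets\post_{t(s)}(c^i,x^i)$, for all $i$\;
  }
 }
}
\Return $\wh X=x$
\end{algorithm}

To measure the error of an evaluation at $(t,x,z)$, set
\begin{equation}\label{eq:nu}
\nu^i=\post_t(m^i_t(x,z),x^i),\qquad \wh\nu^i=\post_t(\wh m^i_t(x,z),x^i).
\end{equation}
The \emph{denoiser error in epoch $k$} is the excess cross-entropy of an average evaluation,
\begin{equation}\label{eq:err}
\cE_k=\frac1r\,\E\sum_{\substack{\text{evaluations}\\\text{in epoch }k}}\ \sum_{i\in[d]}\KL(\nu^i\,\|\,\wh\nu^i).
\end{equation}
The expectation is over the run of the sampler. In this respect $\cE_k$ differs from the score entropy loss assumed small in \cite{dhw}, which averages over noised data.

\section{Main results}

We first state the guarantee for Algorithm~\ref{alg}, and then the two lower bounds. The proofs are in Appendix~\ref{app:main}.

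\begin{theorem}\label{thm:main}
Let $K\ge1$ be an integer, let $\alpha\in(0,1/12]$, and set
\begin{equation}\label{eq:params}
L=2K+2\log\frac{48S}{\alpha},\qquad\theta=\frac{\alpha}{120L^2},\qquad r=\frac{6L^2}{\theta}.
\end{equation}
Let $\qd$ be any distribution on $[S]^d$, and let $\wh m$ be any denoiser. Algorithm~\ref{alg} makes a Poisson number of evaluations with mean $2Kr$. Its output $\wh X$ can be coupled with a string $\wt X$ such that
\begin{align}
\KL\big(\law(\wt X)\,\|\,\qd\big)&\le\big(e^{-K}+(K+29)\alpha\big)\,d+19L\sum_{k=-K}^{K-1}\cE_k,\label{eq:mainKL}\\
\E\,\ham(\wh X,\wt X)&\le7\Big(\frac34\Big)^Kd+14L\sum_{k=0}^{K-1}\Big(\frac34\Big)^{K-1-k}\cE_k .\label{eq:mainHam}
\end{align}
In particular, for $\varepsilon,\delta\in(0,1)$ and the exact denoiser, an expected number
\[
N=O\!\left(\frac1\varepsilon\log^6\frac S{\varepsilon\delta}\right)
\]
of evaluations suffices for $\wh X$ to be $(\varepsilon,\delta)$-faithful to $\qd$.
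\end{theorem}

Inequality \eqref{eq:mainHam} is the precise sense in which the sampler corrects itself. Denoiser errors in the first half of the run do not appear in it. Each later error is discounted by a factor $3/4$ for every epoch that follows. Taking $\delta=\gamma/d$ removes all mistakes with high probability.

\begin{corollary}\label{cor:language}
Let $\qd$ be uniform on an arbitrary nonempty set $\mathcal L\subseteq[S]^d$, and let $\varepsilon,\gamma\in(0,1)$. With the exact denoiser and $O(\varepsilon^{-1}\log^6(dS/\varepsilon\gamma))$ evaluations in expectation, the output law is within total variation $\gamma$ of a distribution on $\mathcal L$ with entropy at least $\log|\mathcal L|-\varepsilon d$.
\end{corollary}

Coverage of the data can be obtained at the same time. If we run the sampler of \cite{dhw} with probability $\gamma$ and Algorithm~\ref{alg} otherwise, the output law moves by at most $\gamma$ in total variation, and it satisfies \eqref{eq:forward} with an additional term $\log(1/\gamma)$.

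\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
We count the wrong tokens of a string $y$ at the start of epoch $k$ by
\begin{equation}\label{eq:V}
V_k(y)=\log\E\big[e^{\ham(X_0,y)}\ \big|\ X_{t(k)}=y\big]\in[0,d].
\end{equation}
One epoch of the sampler deviates from the true reverse process by a small multiple of $V_k$ in reverse KL divergence (Proposition~\ref{prop:epoch}). The true process contracts $V_k$, with an exponential moment (Proposition~\ref{prop:contract}). The entropy inequality transfers this contraction to the sampler.
\end{proof}

\paragraph{Error of one epoch.}
Let $\wh p_k(\cdot\mid y)$ be the law of the string at the end of epoch $k$ when the epoch starts from $y$. Let $p_k(\cdot\mid y)$ be the law of $X_{t(k+1)}$ given $X_{t(k)}=y$. Write $\cE_k(y)$ for \eqref{eq:err} conditioned on the starting string.

\begin{proposition}\label{prop:epoch}
Under \eqref{eq:params}, for every epoch $k$ and every $y\in[S]^d$,
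\[
\KL\big(\wh p_k(\cdot\mid y)\,\|\,p_k(\cdot\mid y)\big)\le\alpha\big(V_k(y)+e^{-K}d\big)+14L\,\cE_k(y).
\]
\end{proposition}

The string $y$ is arbitrary here. It need not be typical for the forward process, so the bound still applies after the sampler has made mistakes.

\paragraph{Contraction of mistakes.}
The second ingredient concerns only the true process.

\begin{proposition}\label{prop:contract}
For every $k\ge0$ and every $y\in[S]^d$,
\[
\log\sum_xp_k(x\mid y)\,e^{V_{k+1}(x)}\le\frac23V_k(y)+e^{-k}d .
\]
\end{proposition}

\paragraph{Failure without shortlists.}
The ability to overwrite tokens does not by itself give any guarantee of this kind.

\begin{theorem}\label{thm:plain}
For all sufficiently large $d$ and $S=d^{12}$, there is a distribution $\qd$ on $[S]^d$ with the following property. Let $\tau_0>\dots>\tau_N\ge0$ be any grid with $N\le d^2$ and
\[
\tau_j-\tau_{j+1}\ge\kappa\min(1,\tau_{j+1})\quad\text{for all }j<N,\qquad\kappa=\frac{4000\log d}{d}.
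\]
Run the leave-one-out sampler on this grid from a uniformly random string, with the exact denoiser and no shortlists. With probability at least $1-1/d$, the output has Hamming distance at least $d/2$ from the support of $\qd$.
\end{theorem}

The geometric grids of \cite{dhw} have $\tau_j-\tau_{j+1}=\kappa'\min(1,\tau_{j+1})$ for some $\kappa'$. If such a grid spans at least one unit of time, then $N\ge1/\kappa'$. The theorem therefore covers all of them with $N\le d/(4000\log d)$.

It also shows how little the forward divergence says about samples. Take $\kappa'=\kappa$, a horizon $T=2\log d$, and a stopping time near $d^{-2}$. Then \eqref{eq:forward} bounds the \emph{total} forward KL divergence by $O(\log^2d)$, although the output is almost always wrong in half of its tokens.

\paragraph{Comparison with masking.}
A query to the \emph{masked denoiser} consists of a set $I\subseteq[d]$ and values $y^I$. The answer is $\Pr(X_0^i=\cdot\mid X_0^I=y^I)$ for every $i\notin I$. Queries may be adaptive and may contradict earlier ones. This includes every unmasking order and every rule for remasking tokens at inference time.

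\begin{theorem}\label{thm:mask}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$. For every randomized algorithm that makes at most $cd/\log d$ queries to the exact masked denoiser, there is a distribution $\qd$ with full support on $\{0,1\}^d$ to which the output is not $(1/4,1/100)$-faithful.
\end{theorem}

The proof hides the dimension of a random code, as in \cite{agr,ccl,cw}. We include it because we need the conclusion for faithfulness, which those works do not consider.

\section{Discussion}

Uniform diffusion can correct the mistakes of parallel updates on every distribution, in a number of steps that is polylogarithmic in $d$, or independent of $d$ if a small fraction of wrong tokens is acceptable. The standard sampler lacks this property, and a weak preference for the previous prediction supplies it. We have not optimized the constants or the logarithmic factors. Several questions remain.

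\begin{itemize}
\item Theorem~\ref{thm:plain} uses a vocabulary of size $\mathrm{poly}(d)$. For fixed $S$, $\varepsilon$ and $\delta$, we do not know whether the sampler without shortlists is faithful after a bounded number of steps.
\item Theorem~\ref{thm:main} needs a denoiser that is accurate on the sampler's inputs. Which training procedures control \eqref{eq:err}?
\item Can the factor $d$ in \eqref{eq:mainKL} be replaced by a measure of dependence, as in \eqref{eq:forward}?
\item It would be useful to extend the result to the remasking process of \cite{dhw} and to structured forward processes.
\end{itemize}

\appendix

\section{Technical preparations}\label{app:tech}

The four lemmas below concern a single token. They are proved in Appendix~\ref{app:techproofs}. The first bounds the loss from using the wrong posterior in the jump rates.

\begin{lemma}\label{lem:loss}
Let $s\le K$, let $L$ be as in \eqref{eq:params}, and fix $b\in[S]$. For distributions $\mu,\mu'$ on $[S]$, put $\rho(b')=\sum_a\mu(a)R_s(a;b,b')$, and define $\rho'$ from $\mu'$ in the same way. Then
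\[
\sum_{b'\ne b}\Big[\rho(b')\log\frac{\rho(b')}{\rho'(b')}-\rho(b')+\rho'(b')\Big]\le L\,\Hel^2(\mu,\mu').
\]
\end{lemma}

The second gives the matching gain from updating a prediction.

\begin{lemma}\label{lem:gain}
For all distributions $\nu,g,g'$ on $[S]$,
\[
\nu(\phi_g)-\nu(\phi_{g'})\ge\tfrac12\Hel^2(\nu,g)-2Se^{-L}-\KL(\nu\,\|\,g').
\]
\end{lemma}

The last two bound the effect of a token's own shortlist and of its own motion. For a distribution $\nu$ on $[S]$ and a token $y$, write $\nu(\ne y)=1-\nu(y)$.

\begin{lemma}\label{lem:own}
Let $\theta\le1$, let $z\subseteq[S]$, and let $\wt\nu(a)\propto\nu(a)e^{-\theta\one\{a\notin z\}}$. Then $\TV(\wt\nu,\nu)\le2\theta\,\nu(\ne y)$ for every $y\in[S]$.
\end{lemma}

\begin{lemma}\label{lem:stale}
Let $b'$ be the result of the leave-one-out update of a token $b$ from $t(s)$ to $t(s+v)$ with prior $c$. Put $g=\post_{t(s)}(c,b)$. Then, for every $y\in[S]$,
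\[
\E\,\TV\big(\post_{t(s+v)}(c,b'),\,g\big)\le2v\,g(\ne y).
\]
\end{lemma}

We also use two standard facts. The entropy inequality states that $\E_pf\le\KL(p\|q)+\log\E_qe^f$. The Chernoff bounds state that a sum $Y$ of independent variables in $[0,b]$, with $\E Y=\mu$, satisfies
\begin{equation}\label{eq:chernoff}
\Pr\big(Y\notin[\mu/2,2\mu]\big)\le2e^{-\mu/(8b)},\qquad\Pr(Y\ge y)\le2^{-y/b}\quad\text{for }y\ge6\mu .
\end{equation}

\section{Pro of the main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $Y_k$ be the sampler's string at clock value $k$, so that $\wh X=Y_K$. The predictions are reset in each epoch, so $(Y_k)$ is a Markov chain with kernels $\wh p_k$. Put $v_k=\E V_k(Y_k)\le d$. Given $\wh X$, draw $\wt X$ from $\Pr(X_0=\cdot\mid X_{t(K)}=\wh X)$. This draw is used only in the analysis.

For $0\le k<K$, the entropy inequality and Propositions~\ref{prop:epoch} and~\ref{prop:contract} give
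\[
v_{k+1}\le\alpha(v_k+e^{-K}d)+14L\cE_k+\tfrac23v_k+e^{-k}d\le\tfrac34v_k+2e^{-k}d+14L\cE_k .
\]
Since $1+\frac83\sum_{j\ge0}(4/3e)^j\le7$, unrolling the recursion yields
\begin{equation}\label{eq:vk}
v_k\le7\Big(\frac34\Big)^kd+14L\sum_{j=0}^{k-1}\Big(\frac34\Big)^{k-1-j}\cE_j,\qquad0\le k\le K.
\end{equation}
By Jensen's inequality, $\E\,\ham(\wh X,\wt X)\le v_K$. This proves \eqref{eq:mainHam}.

At the initial time $t=t(-K)$, we have $q_t(x)\ge(\eta_t/S)^d$ for every $x$. Hence $\KL(\law(Y_{-K})\|q_t)\le d\log(1+e^{-K})\le e^{-K}d$. Data processing, the chain rule and Proposition~\ref{prop:epoch} now give
\[
\KL\big(\law(\wt X)\|\qd\big)\le\KL\big(\law(Y_K)\|q_{t(K)}\big)\le e^{-K}d+\sum_{k=-K}^{K-1}\big[\alpha(v_k+e^{-K}d)+14L\cE_k\big].
\]
We have $\sum_{k<0}v_k\le Kd$, and $\sum_{k\ge0}v_k\le28d+56L\sum_k\cE_k$ by \eqref{eq:vk}. Together with $2Ke^{-K}\le1$ and $56\alpha\le5$, this proves \eqref{eq:mainKL}.

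For the last claim, choose $K=\lceil4\log(7/\varepsilon\delta)\rceil$ and $\alpha=\varepsilon/(2K+58)$. Since $3/4\le e^{-1/4}$, the two bounds are at most $\varepsilon d$ and $\delta d$. Moreover, $K\le L=O(\log(S/\varepsilon\delta))$ and $2Kr=1440KL^4/\alpha=O(L^6/\varepsilon)$. \qed

\medskip
Corollary~\ref{cor:language} follows by taking $\delta=\gamma/d$. Indeed, $\KL(\law(\wt X)\|\qd)=\log|\mathcal L|-\ent(\wt X)$ whenever the left side is finite.

\subsection{Proof of Proposition~\ref{prop:epoch}}

Fix $k$ and $y$, and assume that $\cE_k(y)<\infty$. Abbreviate
\[
\pi(w)=\Pr(X_0=w\mid X_{t(k)}=y),\qquad D(w)=\ham(w,y),\qquad V=V_k(y).
\]
We realize each update as a continuous-time chain. Thus the sampler has a state $x_s$ and predictions $c_s,g_s$ at every $s\in[k,k+1]$, and the predictions change only at evaluations. Token $i$ jumps to $b\ne x_s^i$ at rate
\[
\wh R^i(b)=\sum_a\bar c^i_s(a)R_s(a;x^i_s,b),\qquad\text{where }\ \bar c_s^i:=\post_{t(s)}(c_s^i,x_s^i).
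\]

\paragraph{Step 1: likelihood ratios.}
Let $\xi$ collect the Poisson times and the variables $U_i$ of all evaluations. Let $\mathbb P_\xi$ be the law of the sampler's path given $\xi$. Let $\mathbb Q^w$ be the law of the true reverse path from $y$ given $X_0=w$, and let $\mathbb Q=\sum_w\pi(w)\mathbb Q^w$. By \eqref{eq:ratebounds}, all these laws are equivalent. Define
\[
\omega_s(w)=\pi(w)\,\frac{\mathrm d\mathbb Q^w}{\mathrm d\mathbb P_\xi}\bigg|_{[k,s]} .
\]
These weights have four properties.
\begin{enumerate}
\item[(i)] $\E\,\omega_s(w)=\pi(w)$.
\item[(ii)] After normalization, $\omega_s$ is the true posterior of $X_0$ given the path. By the Markov property, this is $\Pr(X_0=\cdot\mid X_{t(s)}=x_s)$.
\item[(iii)] By the density formula for jump processes, a jump of token $i$ to $b$ multiplies $\omega_s(w)$ by $R_s(w^i;x^i,b)/\wh R^i(b)$, where $x$ is the state before the jump. Between jumps,
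\[
\partial_s\log\omega_s(w)=\sum_i\sum_{b\ne x^i_s}\big[\wh R^i(b)-R_s(w^i;x_s^i,b)\big].
\]
\item[(iv)] The sum $\sum_w\omega_{k+1}(w)$ equals $\mathrm d\mathbb Q/\mathrm d\mathbb P_\xi$. Convexity and data processing therefore give
\[
\KL\big(\wh p_k(\cdot\mid y)\|p_k(\cdot\mid y)\big)\le\E_\xi\KL(\mathbb P_\xi\|\mathbb Q)=-\E\log\sum_w\omega_{k+1}(w).
\]
\end{enumerate}

\paragraph{Step 2: the potential.}
For shortlists $z$, let $M(w,z)=|\{i:w^i\notin z^i\}|$, and define
\[
\Gamma_s(z)=\log\sum_w\omega_s(w)e^{-\theta M(w,z)},\qquad\Phi_s=\E_z\Gamma_s(z).
\]
Throughout, $\E_z$ averages over a fresh $z\sim\List(g_s)$, with the history up to $s$ fixed. Put
\[
A=\sup_{s\in[k,k+1]}(-\E\Phi_s).
\]
This is finite by \eqref{eq:ratebounds} and (iii). Since $\Gamma_s(z)\le\log\sum_w\omega_s(w)$, property (iv) shows that it suffices to bound $A$. At $s=k$, the shortlists are $z^i=\{y^i\}$, so Jensen's inequality gives
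\begin{equation}\label{eq:init}
\Phi_k=\log\E_\pi e^{-\theta D}\ge-\theta\,\E_\pi D\ge-\theta V .
\end{equation}

For given $s$ and $z$, let $\wt\nu$ be the distribution on $[S]^d$ proportional to $\omega_s(w)e^{-\theta M(w,z)}$. Let $\nu^i$ and $\wh\nu^i$ be as in \eqref{eq:nu}, at the input $(t(s),x_s,z)$. By (ii), the marginals of $\wt\nu$ satisfy $\wt\nu^i(a)\propto\nu^i(a)e^{-\theta\one\{a\notin z^i\}}$. Lemma~\ref{lem:own} gives
\begin{equation}\label{eq:own}
\TV(\wt\nu^i,\nu^i)\le2\theta\,\nu^i(\ne y^i).
\end{equation}
We will use the four quantities
\begin{align*}
G_s&=\E_z\sum_i\Hel^2(\nu^i,g_s^i), & W_s&=\E_z\sum_i\nu^i(\ne y^i),\\
F_s&=\sum_i\TV(\bar c_s^i,g_s^i), & \err_s&=\E_z\sum_i\KL(\nu^i\|\wh\nu^i).
\end{align*}
Evaluations occur at rate $r$, so $\int_k^{k+1}\E\,\err_s\,\mathrm ds=\cE_k(y)$.

The process $\Phi_s$ is smooth between jumps, and its jumps have bounded sizes and bounded rates. Hence $\E\Phi_s-\Phi_k$ is the integral of its expected drift. This drift is the sum of a part from token motion and a part from evaluations.

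\paragraph{Step 3: the loss from token motion.}
Fix $z$, and let $\wt R^i(b)=\sum_a\wt\nu^i(a)R_s(a;x_s^i,b)$. By (iii), a jump of token $i$ to $b$ changes $\Gamma_s(z)$ by $\log(\wt R^i(b)/\wh R^i(b))$. Between jumps, the derivative of $\Gamma_s(z)$ is $\sum_{i,b}(\wh R^i(b)-\wt R^i(b))$. Its drift is therefore
\[
-\sum_i\sum_{b\ne x_s^i}\Big[\wh R^i(b)\log\frac{\wh R^i(b)}{\wt R^i(b)}-\wh R^i(b)+\wt R^i(b)\Big]\ \ge\ -L\sum_i\Hel^2(\bar c_s^i,\wt\nu^i),
\]
by Lemma~\ref{lem:loss}. The triangle inequality and \eqref{eq:own} give
\[
\Hel^2(\bar c_s^i,\wt\nu^i)\le3\big[2\,\TV(\bar c_s^i,g_s^i)+\Hel^2(g_s^i,\nu^i)+4\theta\,\nu^i(\ne y^i)\big].
\]
Averaging over $z$, token motion contributes to the drift of $\Phi_s$ at least
\begin{equation}\label{eq:driftmotion}
-3LG_s-6LF_s-12L\theta W_s .
\end{equation}

\paragraph{Step 4: the gain from an evaluation.}
An evaluation draws $z\sim\List(g_s)$ and replaces $g_s$ by $\wh\nu$. It leaves $\omega_s$ unchanged. The new potential is $\E_{z'}\Gamma_s(z')$ with $z'\sim\List(\wh\nu)$. By Jensen's inequality,
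\[
\Gamma_s(z')-\Gamma_s(z)=\log\E_{w\sim\wt\nu}\,e^{\theta(M(w,z)-M(w,z'))}\ge\theta\,\E_{w\sim\wt\nu}\big[M(w,z)-M(w,z')\big].
\]
We average over $z'$ using \eqref{eq:clip}, and then replace $\wt\nu^i$ by $\nu^i$ using \eqref{eq:own} and $0\le\phi\le L$:
\begin{align*}
\E_{z'}\Gamma_s(z')-\Gamma_s(z)
&\ge\theta\sum_i\Big[\wt\nu^i([S]\setminus z^i)-\tfrac1L\,\wt\nu^i(\phi_{\wh\nu^i})\Big]\\
&\ge\theta\sum_i\Big[\nu^i([S]\setminus z^i)-\tfrac1L\,\nu^i(\phi_{\wh\nu^i})-4\theta\,\nu^i(\ne y^i)\Big].
\end{align*}
Now we use the leave-one-out structure. The distribution $\nu^i$ depends on $z$ only through $z^{-i}$, and $z^i$ is independent of $z^{-i}$. Thus \eqref{eq:clip} gives
\[
\E_z\,\nu^i([S]\setminus z^i)=\tfrac1L\,\E_z\,\nu^i(\phi_{g_s^i}).
\]
By Lemma~\ref{lem:gain}, the expected change of $\Phi_s$ at an evaluation is at least
\[
\frac\theta L\Big[\frac12G_s-2dSe^{-L}-\err_s\Big]-4\theta^2W_s .
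\]
Multiplying by the rate $r=6L^2/\theta$, evaluations contribute to the drift at least
\begin{equation}\label{eq:drifteval}
3LG_s-12LdSe^{-L}-6L\,\err_s-24L^2\theta W_s .
\end{equation}
The terms in $G_s$ cancel between \eqref{eq:driftmotion} and \eqref{eq:drifteval}. It remains to control $F_s$ and $W_s$.

\paragraph{Step 5: controlling $F_s$.}
Before the first evaluation of the epoch, $\bar c_s^i$ and $g_s^i$ are the same point mass, so $F_s=0$. After an evaluation, the next one is more than $v$ away with probability $e^{-rv}$, independently of the motion of the tokens. By Lemma~\ref{lem:stale}, the expected integral of $F_s$ up to the next evaluation or the end of the epoch is at most
\[
\int_0^\infty2ve^{-rv}\,\mathrm dv\,\sum_i\wh\nu^i(\ne y^i)=\frac2{r^2}\sum_i\wh\nu^i(\ne y^i).
\]
Moreover, $\wh\nu^i(\ne y^i)\le2\nu^i(\ne y^i)+2\Hel^2(\nu^i,\wh\nu^i)$, and $\Hel^2\le\KL$. Summing over the evaluations, which occur at rate $r$, gives
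\begin{equation}\label{eq:F}
\int_k^{k+1}\E F_s\,\mathrm ds\le\frac4r\int_k^{k+1}\E[W_s+\err_s]\,\mathrm ds .
\end{equation}

\paragraph{Step 6: controlling $W_s$.}
By \eqref{eq:own} and $\theta\le1/4$, we have $\nu^i(\ne y^i)\le2\wt\nu^i(\ne y^i)$. Hence $W_s\le2\,\E_z\E_{\wt\nu}D$. Jensen's inequality gives
\[
\E_{\wt\nu}D\le\log\E_{\wt\nu}e^D\le\log\sum_w\omega_s(w)e^{D(w)}-\Gamma_s(z).
\]
By (i), the sum inside the last logarithm has expectation $e^V$. Therefore
\begin{equation}\label{eq:W}
\E W_s\le2(V-\E\Phi_s)\le2(V+A).
\end{equation}

\paragraph{Step 7: conclusion.}
Integrate \eqref{eq:driftmotion} and \eqref{eq:drifteval}, and insert \eqref{eq:init} and \eqref{eq:F}. Note that $24L/r=4\theta/L$ and $L\ge4$. The total coefficient of $\int\E W_s\,\mathrm ds$ is $12L\theta+24L^2\theta+4\theta/L\le28L^2\theta$, and that of $\cE_k(y)$ is at most $7L$. With \eqref{eq:W}, we obtain
\[
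A\le\theta V+56L^2\theta(V+A)+12LdSe^{-L}+7L\cE_k(y).
\]
Since $56L^2\theta\le1/2$, it follows that
\[
A\le114L^2\theta V+24LdSe^{-L}+14L\cE_k(y).
\]
By \eqref{eq:params}, $114L^2\theta\le\alpha$ and $24LSe^{-L}\le24Se^{-L/2}\le\alpha e^{-K}$. This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:contract}}

Put $\ell=t(k)$ and $u=t(k+1)$. By the Markov property, the sum in the proposition equals $\E[e^{\ham(X_0,X_u)}\mid X_\ell=y]$. Condition also on $X_0=w$. The tokens of $X_u$ are then independent, with laws \eqref{eq:bridge}.

If $w^i\ne y^i$, then $\Pr(X_u^i=w^i)\ge e^{-u}\eta_{\ell-u}/\eta_\ell=1-\eta_u/\eta_\ell$. For $k\ge0$, we have $\eta_u/\eta_\ell\le2/(1+e)$. Such a coordinate contributes to the expectation a factor of at most $1+2(e-1)/(1+e)\le e^{2/3}$.

If $w^i=y^i$, then
\[
\Pr(X_u^i\ne w^i)=(S-1)\frac{(\eta_u/S)(\eta_{\ell-u}/S)}{P_\ell(w^i,w^i)}\le\eta_u\le e^{-k-1}.
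\]
Such a coordinate contributes a factor of at most $\exp(e^{-k})$.

The conditional expectation is therefore at most $\exp(\frac23\ham(w,y)+e^{-k}d)$. Averaging over $w$ and using the concavity of $v\mapsto v^{2/3}$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:plain}}

\paragraph{The target.}
Let $J=\lfloor d/2\rfloor$. Let $\pi_j$ be the probability that a uniform string agrees with a fixed string in exactly $j$ positions. For every $j$, we have $\pi_{j+1}/\pi_j\le d/(S-1)\le2d^{-11}$. Draw $n=\lceil d^5/\pi_J\rceil$ independent uniform \emph{codewords}, and let $\qd$ be their empirical distribution. Codewords are counted with multiplicity. Then
\begin{equation}\label{eq:levels}
n\pi_j\ge d^5\quad\text{for }j\le J,\qquad\text{and}\qquad n\sum_{j>J}\pi_j\le8d^{-6}.
\end{equation}
For a codeword $w$, let $B_w$ be the set of strings that agree with $w$ in more than $J$ positions. Call a string \emph{stuck} if it lies in no $B_w$. A stuck string has distance at least $d/2$ from the support.

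\paragraph{Two properties of the code.}
With probability tending to one, both of the following hold.
\begin{enumerate}
\item[(a)] For all $x\in[S]^d$, $j\le J$, $i\in[d]$ and $b\ne x^i$, some codeword agrees with $x$ in exactly $j$ positions. Among these codewords, a fraction of at least $1/8$ differ from $x$ at position $i$, and a fraction of at most $2d^{-2}$ have the token $b$ there.
\item[(b)] Every product distribution $\mu$ on $[S]^d$ satisfies $\sum_w\min\{d^{-20},\mu(B_w)\}\le d^{-4}$.
\end{enumerate}

For (a), the three relevant counts have means $n\pi_j$, at least $n\pi_j/2$, and at most $n\pi_j/(S-1)$. By \eqref{eq:chernoff} and \eqref{eq:levels}, except with probability $e^{-\Omega(d^3)}$, the first lies in $[n\pi_j/2,2n\pi_j]$, the second is at least $n\pi_j/4$, and the third is at most $n\pi_jd^{-2}$. A union bound over the $e^{O(d\log d)}$ choices of $(x,j,i,b)$ proves (a).

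For (b), first fix $\mu$. The summands are independent and lie in $[0,d^{-20}]$. Their total mean is at most $8d^{-6}$, by \eqref{eq:levels}. So the sum exceeds $d^{-5}$ with probability at most $2^{-d^{15}}$. Next, given any product distribution $\mu$, round each $\mu^i(b)$ up to a multiple of $1/(dS)$ and renormalize each factor. The resulting product distribution $\mu'$ satisfies $\mu\le(1+1/d)^d\mu'\le e\mu'$. There are at most $(dS+1)^{dS}=e^{O(d^{13}\log d)}$ possible $\mu'$, and a union bound over them proves (b).

Fix a code with both properties.

\paragraph{One step from a stuck string.}
Let $x$ be stuck, and consider a step from $\ell$ to $u$ with $\ell-u\ge\kappa\min(1,u)$. The posterior weight of a codeword depends only on its number of agreements with $x$, which is at most $J$. By (a),
\begin{equation}\label{eq:spread}
\Pr(X_0^i\ne x^i\mid X_\ell=x)\ge\tfrac18,\qquad\Pr(X_0^i=b\mid X_\ell=x)\le2d^{-2}\quad\text{for }b\ne x^i.
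\end{equation}
Let $\mu=\bigotimes_i\mu^i$ be the law of the next string.

If the token $a$ in \eqref{eq:bridge} differs from $x^i$, then $x^i$ is kept with probability
\[
\frac{\eta_u}{\eta_\ell}P_{\ell-u}(x^i,x^i)\le\frac{\eta_u}{\eta_\ell}\Big(1-\frac{\eta_{\ell-u}}2\Big)\le1-\frac\kappa4 .
\]
For $u\ge1$, the last step uses $\eta_{\ell-u}\ge\kappa/2$. For $u<1$, it uses $\eta_\ell=\eta_u+e^{-u}\eta_{\ell-u}\ge(1+\kappa/e)\eta_u$. Also, \eqref{eq:bridge} gives probability at most $1/S$ to each token outside $\{a,x^i\}$. Combining these bounds with \eqref{eq:spread},
\[
\mu^i(x^i)\le1-\kappa/32,\qquad\mu^i(b)\le3d^{-2}\quad\text{for }b\ne x^i .
\]
Any codeword $w$ agrees with $x$ in at most $J$ positions. Markov's inequality, applied to $2$ raised to the new number of agreements, gives
\[
\mu(B_w)\le2^{-J-1}\prod_i\big(1+\mu^i(w^i)\big)\le2^{-J-1}\Big(2-\frac\kappa{32}\Big)^J(1+3d^{-2})^d\le e^{-\kappa J/64}\le d^{-20}.
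\]
The truncation in (b) is thus inactive, and the next string is stuck with probability at least $1-d^{-4}$.

By \eqref{eq:levels}, the initial string is stuck with probability at least $1-8d^{-6}$. A union bound over at most $d^2$ steps completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:mask}}

Draw $j$ uniformly from $[\lfloor d/2\rfloor]$. Draw a matrix $G\in\mathbb F_2^{d\times j}$ and a vector $b\in\mathbb F_2^d$ uniformly and independently. Let $\mathcal A=\{Gv+b:v\in\mathbb F_2^j\}$ and
\[
\qd=(1-2^{-d})\,\mathrm{Unif}(\mathcal A)+2^{-d}\,\mathrm{Unif}(\{0,1\}^d).
\]
Consider a fixed query $(I,y^I)$. All marginals in the answer are uniform unless both of the following events occur.
\begin{itemize}
\item The values $y^I$ extend to a point of $\mathcal A$. Given $j$, this has probability at most $2^{j-|I|}$.
\item Some row of $G$ outside $I$ lies in the span of the rows in $I$. Given $j$, this has probability at most $d\,2^{|I|-j}$.
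\end{itemize}
Averaging $\min\{1,2^{j-|I|},d\,2^{|I|-j}\}$ over $j$, the answer is nonuniform with probability at most $(\log_2d+4)/\lfloor d/2\rfloor$.

Now run the algorithm with uniform marginals as all of its answers. The queries and the output of this run are independent of $(j,G,b)$. If $c$ is small enough, a union bound shows that this run coincides with the true run with probability at least $0.95$. Its output lies within distance $d/10$ of $\mathcal A$ with probability at most $2^{d/2}\,2^{0.47d}\,2^{-d}=o(1)$, since a Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. Hence, for some choice of $\mathcal A$, the true output $\wh X$ is farther than $d/10$ from $\mathcal A$ with probability at least $0.9$.

Suppose that $\E\,\ham(\wh X,\wt X)\le d/100$. Markov's inequality gives $\Pr(\wt X\notin\mathcal A)\ge0.8$, whereas $\qd$ gives mass at most $2^{-d}$ to the complement of $\mathcal A$. By data processing,
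\[
\KL\big(\law(\wt X)\|\qd\big)\ge0.8\,d\log2-\log2>d/4 .
\]
So $\wh X$ is not $(1/4,1/100)$-faithful. \qed

\section{Proofs of results in Appendix~\ref{app:tech}}\label{app:techproofs}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
For $v>0$ with $v\ne1$, put $\lambda=|\log v|$. Since $\log v\le v-1$ and $\coth x\le1+1/x$ for $x>0$,
\[
v\log v-v+1\le(v-1)\log v=\lambda\coth(\lambda/4)\,(\sqrt v-1)^2\le(4+\lambda)(\sqrt v-1)^2 .
\]
Apply this with $v=\rho(b')/\rho'(b')$. By \eqref{eq:ratebounds}, $4+\lambda\le4+2\log(S(1+e^K))\le L$. So each summand is at most $L(\sqrt{\rho(b')}-\sqrt{\rho'(b')})^2$. The triangle inequality in $\ell^2$ gives
\[
\big(\sqrt{\rho(b')}-\sqrt{\rho'(b')}\big)^2\le\sum_aR_s(a;b,b')\big(\sqrt{\mu(a)}-\sqrt{\mu'(a)}\big)^2 .
\]
Summing over $b'$ and using \eqref{eq:ratebounds} once more proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $g_+(a)=\max\{g(a),e^{-L}\}$ and $\zeta=Se^{-L}$. Then $\phi_g=-\log g_+$, $\sum_ag_+(a)\le1+\zeta$, and $\Hel^2(g,g_+)\le\zeta$, where $\Hel^2$ is defined for nonnegative vectors by the same formula. The inequality $x\log(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2$ gives
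\[
\nu(\phi_g)-\ent(\nu)\ge\Hel^2(\nu,g_+)-\zeta\ge\tfrac12\Hel^2(\nu,g)-2\zeta .
\]
On the other hand, $\nu(\phi_{g'})\le\nu(-\log g')=\ent(\nu)+\KL(\nu\|g')$. Subtracting the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:own}]
Let $p=\nu([S]\setminus z)$. The reweighting is constant on $z$ and on its complement, so
\[
\TV(\wt\nu,\nu)=p-\frac{pe^{-\theta}}{1-p+pe^{-\theta}}\le(e^\theta-1)\,p(1-p)\le2\theta\min(p,1-p).
\]
One of the sets $z$ and $[S]\setminus z$ does not contain $y$. Hence $\min(p,1-p)\le\nu(\ne y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stale}]
The update draws $a\sim g$ and then $b'\sim\mu_a$, where $\mu_a$ is the law in \eqref{eq:bridge}. The conditional law of $a$ given $b'$ is $\post_{t(s+v)}(c,b')$. The expectation in the lemma is therefore the total variation distance between the joint law of $(a,b')$ and the product of its marginals. By convexity, this distance is at most
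\[
\sum_{a\ne a'}g(a)g(a')\,\TV(\mu_a,\mu_{a'}).
\]
By \eqref{eq:ratebounds}, the total jump rate is at most one. So $\mu_a(b)\ge1-v$ for every $a$, and $\TV(\mu_a,\mu_{a'})\le v$. Finally, $\sum_{a\ne a'}g(a)g(a')\le2g(\ne y)$.
\end{proof}

\end{document}
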